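# Impartial Selection Using Algorithmic Rankings with Self-Reported Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by job platforms on which candidates describe their own availability, we study the selection model of Donahue, Immorlica, and Lucier without its assumption of honest reporting. A firm sees a noisy ranking and one free/busy bit per candidate. It must be *impartial*: a candidate's own bit may not affect her chance of being picked. How much can the firm still gain over ignoring the bits? With one superstar among otherwise identical candidates, it gains nothing. For general values, we assume that the ranking is inversion-monotone (as Plackett–Luce is) and that better candidates remain better after averaging over the busy penalty. We then find a sharp threshold. If the candidates' probabilities of being free differ by at most $1/2$, following the ranking is an exactly optimal impartial rule, and $1/2$ cannot be increased. Beyond the threshold, the gain is at most a factor of 2, and this is tight. For inversion-monotone rankings with a common penalty, we also determine how far window strategies can be improved in the worst case. The factor is exactly 2 for unrestricted rules, and exactly 3 when first-free windows are compared with all rules that never penalize being free.

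## 1 Introduction

Suppose that you are filling one interview slot from a ranked list, and each candidate's profile says whether she is "free" or "busy". Busy candidates tend to be stronger, but they are harder to recruit. Donahue, Immorlica, and Lucier [4] propose a natural way to proceed: decide which status you prefer, and take the first candidate with that status inside a window at the top of the list.

Now suppose that candidates write their own profiles. If you favor busy candidates, they have a reason to claim to be busy, and likewise if you favor free ones. To remove the incentive, you must promise that a candidate's report will never affect her own chances. A ban on using an applicant's employment status for or against her would require the same promise.

One way to keep this promise is to hide the statuses. However, the promise still lets you use each candidate's report when deciding about *the others*, and those reports are informative. If many people lower in the list are busy, then fewer strong candidates are left to occupy the top. Can you profit from this? By how much? How strong must the signal be?

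**Motivation:** Misreporting and hiding statuses are both raised as open directions in [4]. Our goal is to measure how much of the value of side information survives when honesty must be incentivized.

Let $\Delta$ be the largest difference between two candidates' probabilities of being free. Assume that the ranking is inversion-monotone, the general condition used in [4]. Assume also that the instance is *aligned*, meaning that averaging over the busy penalty preserves the order of the candidates. We prove the following.

- **If $\Delta\le 1/2$, the reports are worthless.** No impartial rule beats picking the top-ranked candidate, however long the list and however noisy the ranking. The statement fails for every $\Delta\in(1/2,1)$.
- **The reports are worth at most a factor of $1+\Delta\le2$.** The factor 2 is approached under Plackett–Luce at every noise level, with $\Delta$ close to 1. In that example an impartial firm almost always picks a busy candidate, although being busy never helps anyone.

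The same example limits the strategies of [4] even when everyone is honest. Both algorithms in that paper decide using only the positions of the first free and first busy candidates. No such algorithm can guarantee more than half of the optimal utility, even if it may read a fixed number of further statuses.

**Summary:** Section 2 gives the model and Section 3 discusses earlier work. Section 4 settles the superstar setting. Section 5 presents the threshold and the factor of 2. Section 6 gives tight guarantees for window strategies, and Section 7 discusses what remains open. The proofs are in the appendix.

## 2 Model, notation, and assumptions

**Model and notation:** We use the model of [4]. There are $N$ candidates. They have values $v_1\ge\dots\ge v_N\ge0$, probabilities of being free $p_1\le\dots\le p_N$, and busy penalties $\gamma_a\ge1$. The penalty is *common* if all $\gamma_a$ equal one number $\gamma$.

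A random permutation $\sigma$ puts candidate $\sigma_k$ in position $k$. Given $\sigma$, the statuses $s_k\sim\mathrm{Bern}(p_{\sigma_k})$ are independent, where 1 means free and 0 means busy. The firm knows the parameters and sees $s$, but not $\sigma$. Picking position $k$ yields $v_{\sigma_k}$ if $s_k=1$, and $v_{\sigma_k}/\gamma_{\sigma_k}$ otherwise. The *spread* is $\Delta=p_N-p_1$. We write $[k]=\{1,\dots,k\}$.

**Permutation distribution:** Our upper bounds use only the following property.

**Definition 1.** A distribution is *inversion-monotone* if $P[\sigma]\ge P[\tilde\sigma]$ whenever $\tilde\sigma$ is obtained from $\sigma$ by exchanging positions $j<k$ with $\sigma_j<\sigma_k$.

This is the definition in [4], with ties in value ordered by index. It is preserved by taking mixtures.

The *Plackett–Luce* distribution with noise $\beta>0$ fills positions from the top, drawing each remaining candidate $a$ with probability proportional to $e^{v_a/\beta}$. It is inversion-monotone, because the exchange leaves the product of the numerators unchanged and can only increase the denominators.

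**Firm strategy:** The firm commits to a *rule* $x$, which picks position $k$ with probability $x_k(s)$, where $\sum_kx_k(s)=1$. Its expected utility is $U(x)$. We write $x_k(b,s_{-k})$ for this probability when the $k$th status is set to $b$.

**Definition 2.** A rule is

- *blind* if it does not depend on $s$;
- *impartial* if $x_k(1,s_{-k})=x_k(0,s_{-k})$ for all $k$ and $s_{-k}$;
- *free-favoring* if $x_k(1,s_{-k})\ge x_k(0,s_{-k})$ for all $k$ and $s_{-k}$.

If candidates want to be picked, the impartial rules are exactly those under which honesty is a dominant strategy for both statuses. Under a free-favoring rule, a free candidate never gains by claiming to be busy.

The *$k$-free* strategy picks the first free candidate among the top $k$, or position 1 if there is none. It is free-favoring. The *$k$-busy* strategy is defined symmetrically. Together these are the *window strategies*, and $k=1$ gives *follow the ranking*.

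Let $J$ be the first position whose status differs from $s_1$, with $J=N+1$ if there is none. A *depth-$K$* rule reads only the first $\min\{J+K,N\}$ statuses and picks one of those positions. Window strategies, and Algorithms 1 and 2 of [4], have depth 0.

**Alignment:** The *effective value* of candidate $a$ is
$$\bar v_a=v_a\left(p_a+\frac{1-p_a}{\gamma_a}\right).$$
An instance is *aligned* if $\bar v_1\ge\dots\ge\bar v_N$. This always holds when there is no penalty. In an aligned, inversion-monotone instance, following the ranking is the best blind rule (by Lemma 2 in the appendix).

For a vector $u$, let
$$V_u(x)=\mathbb E\sum_kx_k(s)\,u_{\sigma_k}.$$
If $x$ is impartial, then $x_k(s)$ and $s_k$ are independent given $\sigma$. Hence
$$U(x)=V_{\bar v}(x).\tag{1}$$
We also allow *partial* impartial rules, for which $\sum_kx_k(s)\le1$. These describe a firm that may decline to pick anyone.

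## 3 Related work

The closest work is [4], from which we take the model, the window strategies, and inversion monotonicity. It shows that the first free or first busy candidate is an optimal choice (its Lemma 5), and gives instance-dependent additive error bounds for its algorithms. The upper bound in our Theorem 6 is a quick consequence of that lemma. Our contribution to that theorem is the matching example.

Inversion monotonicity is a form of the "decreasing in transposition" property of Hollander, Proschan, and Sethuraman [5]. Kleinberg, Sinanaj, and Tardos [8] study essentially the same condition under the name stochastic consistency. They verify it for Mallows rankings and for i.i.d. log-concave noise, so our upper bounds cover those models. Their tight factor of 2 concerns a different quantity, the price of anarchy among competing firms.

Impartial selection was developed by Alon et al. [1] and Holzman and Moulin [6] for agents who nominate one another. The device of a default winner, which we use twice, appears in [6]. Niemeyer and Preusser [10] study dominant-strategy allocation without transfers when types are correlated, and our impartial rules are mechanisms of their kind with binary types. The graph view of such mechanisms, the sufficiency of deterministic rules for binary types, and the "jury" mechanisms used in our Lemma 1 come from their work. Kattwinkel et al. [7] give conditions under which Bayesian incentive compatibility with two agents permits only constant mechanisms. In our setting many nonconstant rules are feasible, and the question is whether any of them is profitable. We know of no earlier version of the threshold or of the tight factors below.

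Finally, inferring one's own bit from a count of the other bits is a familiar idea from hat puzzles [3, 9]. Splitting a signal into an informative part and a part common to all types is also standard, for example as the "privacy blanket" of Balle et al. [2].

## 4 Superstar: impartial rules gain nothing

In the *superstar* setting, candidates $2,\dots,N$ share one value, one probability of being free, and one penalty. Most of the analysis in [4] takes place here.

**Theorem 1.** *In the superstar setting, for any permutation distribution, every impartial rule has the same expected utility as some blind rule.*

The reason is that when position $k$ holds the superstar, the other statuses are i.i.d. draws from a known distribution. The firm could have simulated them.

The loss can be large. Take $v_1=1$, $v_2=0$, $p_1=0$, $p_2=1$, no penalty, and a Plackett–Luce ranking. With honest candidates the firm obtains 1. An impartial firm obtains at most $e^{1/\beta}/(e^{1/\beta}+N-1)$.

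## 5 Beyond superstar: the value of impartial rules

With several strong candidates, the other reports can no longer be simulated. We first ask when they help, and then by how much.

### 5.1 A sharp threshold

**Theorem 2.** *Suppose that the ranking is inversion-monotone and $\Delta\le1/2$. For every partial impartial rule $x$ and all $u_1\ge\dots\ge u_N\ge0$,*
$$V_u(x)\le\mathbb E[u_{\sigma_1}].$$
*In particular, if the instance is aligned, following the ranking is an optimal impartial rule.*

The first conclusion does not need alignment. For every $m$, it says that no impartial rule finds one of the best $m$ candidates more often than the top of the ranking does.

*Proof sketch.* We write the rule's choice as a flow of probability that starts at position 1 and moves down the list. Moving down should only lose value, but some of the flows are negative. When $\Delta\le1/2$, each status can be generated by using, with probability exactly $1/2$, a coin that is the same for all candidates. We group the flows by the set of positions that use this coin. Within a group the flows have equal size and alternating signs. They therefore combine into comparisons of an earlier position with a later one, and inversion monotonicity gives each comparison the right sign.

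The constant $1/2$ is best possible.

**Theorem 3.** *For every $\Delta\in(1/2,1)$, there is an aligned instance with spread $\Delta$ and three distinct values in which an impartial rule strictly beats following the ranking. The instance can be chosen to have either a Plackett–Luce ranking and candidate-specific penalties, or an inversion-monotone ranking and no penalty.*

In the example, which has $n+3$ candidates, the rule gains an amount of order $\Delta^n/n^2$. It pays for this by making a worthless pick with probability $(1-\Delta)^n$. For large $n$ the gain exceeds the cost when $\Delta>1/2$.

### 5.2 A tight factor of two

**Theorem 4.** *Suppose that the ranking is inversion-monotone. For every partial impartial rule $x$ and all $u_1\ge\dots\ge u_N\ge0$,*
$$V_u(x)\le(1+\Delta)\,\mathbb E[u_{\sigma_1}].$$
*In particular, in an aligned instance, an impartial rule obtains at most twice the utility of following the ranking.*

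**Theorem 5.** *Fix a noise level $\beta>0$, a depth $K\ge0$, and $\eta\in(0,1)$. There is an aligned Plackett–Luce instance with noise $\beta$, two distinct values, and a common penalty, together with an impartial rule $x$, such that:*

1. *$U(x)>(2-\eta)\,U(x')$ for every depth-$K$ rule $x'$, whether or not $x'$ is impartial. This includes following the ranking and every window strategy.*
2. *The rule $x$ picks a busy candidate with probability at least $1-\eta$, although the top-ranked candidate is busy with probability at most $1/2$.*

For intuition, there are $m$ strong candidates, who are almost always busy, and enough weak, free candidates to fill half of the top positions. The statuses near the top look like fair coins, and no shallow rule can exploit them. The whole list is far more informative: with high probability, a position is strong exactly when $m-1$ *other* positions are busy.

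Our rule shares the offer among the top positions that pass this test. If a strong candidate near the top claims to be free, she still passes, but now she shares the offer with the free candidates instead of the busy ones. The two groups have nearly equal size, so her chance can be held constant at almost no cost.

Randomization is not essential. Impartial rules are exactly the fractional perfect matchings of the hypercube $\{0,1\}^N$, where $x_k(s)$ is the weight of the edge at $s$ in direction $k$. The hypercube is bipartite, so some deterministic impartial rule has at least the same utility (compare [10]).

### 5.3 The role of alignment

The utility bounds cannot be extended to all inversion-monotone instances.

**Lemma 1.** *For every $C$, there is an inversion-monotone instance with candidate-specific penalties, not aligned, in which an impartial rule obtains more than $C$ times the utility of every blind rule.*

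## 6 Beyond superstar: how far window strategies can be improved

We now compare the strategies of [4] with the best rules that give the same incentive guarantees. This section assumes a common penalty, but not alignment. First, suppose that honesty can be taken for granted.

**Theorem 6.** *With an inversion-monotone ranking and a common penalty, the better of the $N$-free and $N$-busy strategies obtains at least half of the optimal utility. For each fixed $K$, no larger fraction can be guaranteed by depth-$K$ rules, even for Plackett–Luce rankings with any fixed noise level and two distinct values.*

Next, suppose that the firm may favor free candidates but may not disfavor them. This describes a ban on unemployment discrimination, or a market in which candidates can only misreport by pretending to be busy. The $k$-free strategies comply with this constraint.

**Theorem 7.** *With an inversion-monotone ranking and a common penalty, every free-favoring rule $x$ satisfies*
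$$U(x)\le(2+\Delta)\max_kU(k\text{-free})\le3\max_kU(k\text{-free}).$$
*If $\Delta\le1/2$, the factor improves to 2. The constant 3 is best possible, even for mixtures of a Plackett–Luce ranking and the correct ranking.*

## 7 Discussion

**Firm's strategy:** In the superstar setting, a firm that must incentivize honest reports may as well not collect them. The same holds in aligned, inversion-monotone markets with spread at most $1/2$. With stronger signals the reports can double its utility. Our rule for doing so relies on nearly deterministic statuses and on knowing the number of strong candidates.

**Implications:** Hiding statuses and forbidding the use of a candidate's own status are different policies. For aligned, inversion-monotone markets, hiding costs the firm at most a further factor of 2. On the other hand, the weaker policy can fail to protect free candidates as a group. The firm in Theorem 5 passes every audit that flips one applicant's status and measures that applicant's chances, yet it almost never picks a free candidate.

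**Extensions:** We have not determined the exact worst-case gain at a fixed $\Delta\in(1/2,1)$. It lies in $(1,1+\Delta]$, and our examples near the threshold gain very little. We also do not know whether Lemma 1, or the factor 3 in Theorem 7, can occur with a single Plackett–Luce distribution.

## Appendix A. Proofs for Section 4

For $z\in[0,1]^N$, let $X_k(z)$ be the expectation of $x_k(s)$ when the $s_i\sim\mathrm{Bern}(z_i)$ are independent. This function is nonnegative and affine in each coordinate. We have $\sum_kX_k(z)=1$, or at most 1 for a partial rule. If $x$ is impartial, $X_k$ does not depend on $z_k$. Writing $p_\sigma=(p_{\sigma_1},\dots,p_{\sigma_N})$, we have $\mathbb E[x_k(s)\mid\sigma]=X_k(p_\sigma)$.

**Proof of Theorem 1.** Let $y_k=X_k(p_2,\dots,p_2)$. These numbers form a probability vector. If $\sigma_k=1$, then $p_\sigma$ agrees with $(p_2,\dots,p_2)$ outside coordinate $k$, so $X_k(p_\sigma)=y_k$.

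Thus $x$ picks the superstar with probability $\sum_kP[\sigma_k=1]\,y_k$. So does the blind rule that picks position $k$ with probability $y_k$. All other candidates have the same effective value, so by (1) the two utilities agree. ∎

## Appendix B. Proofs for Section 5

### B.1 A property of inversion-monotone rankings

**Lemma 2.** *Let the ranking be inversion-monotone, let $u_1\ge\dots\ge u_N$, and let $j<k$. If $F(\sigma)\ge0$ is unchanged by exchanging positions $j$ and $k$, then*
$$\mathbb E\big[F(\sigma)(u_{\sigma_j}-u_{\sigma_k})\big]\ge0.$$

*Proof.* Pair each $\sigma$ satisfying $\sigma_j<\sigma_k$ with the exchanged permutation $\tilde\sigma$. The pair contributes $F(\sigma)(P[\sigma]-P[\tilde\sigma])(u_{\sigma_j}-u_{\sigma_k})\ge0$. ∎

### B.2 The threshold

**Proof of Theorem 2.**

**Reduction to rules that always pick.** If $x$ is partial, add a candidate $N+1$ who is always ranked last, with $u_{N+1}=0$ and $p_{N+1}=p_N$. Give her the unused probability, which does not depend on her status. This preserves impartiality, inversion monotonicity, the spread, and both sides of the inequality. So assume that $\sum_kx_k(s)=1$.

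**A common coin.** Let $\zeta=\min\{1,2p_1\}$. Since $\Delta\le1/2$, we have $2p_a-\zeta\in[0,1]$ for every $a$. Define probability measures on $\{0,1\}$ by
$$\nu=\mathrm{Bern}(\zeta),\qquad\mu_a=\mathrm{Bern}(p_a),\qquad\lambda_a=\mathrm{Bern}(2p_a-\zeta).$$
They satisfy
$$\mu_a=\tfrac12(\lambda_a+\nu),\qquad\mu_a-\nu=\tfrac12(\lambda_a-\nu).\tag{2}$$

**A signed flow.** For signed measures $\rho_1,\dots,\rho_N$ on $\{0,1\}$, write
$$\langle x_k;\rho_1,\dots,\rho_N\rangle=\sum_sx_k(s)\prod_i\rho_i(s_i).$$
This is linear in each $\rho_i$. By impartiality, it depends on $\rho_k$ only through the total mass of $\rho_k$, and it vanishes if that mass is zero. Fix $\sigma$ and define
$$W_{jk}=\big\langle x_k;\ \mu_{\sigma_1}-\nu,\dots,\mu_{\sigma_{j-1}}-\nu,\ \nu,\ \mu_{\sigma_{j+1}},\dots,\mu_{\sigma_N}\big\rangle.$$
This matrix has three properties.

- We have $W_{jk}=0$ for $j>k$, because the measure in slot $k$ then has mass zero.
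- The row sum $\sum_kW_{jk}$ is 1 for $j=1$ and 0 for $j>1$. Indeed $\sum_kx_k=1$, so the row sum is the product of the masses.
- The column sum $\sum_jW_{jk}$ is $X_k(p_\sigma)$. To see this, write $\nu=\mu_{\sigma_j}-(\mu_{\sigma_j}-\nu)$ in slot $j$. The sum telescopes to
$$\langle x_k;\mu_{\sigma_1},\dots,\mu_{\sigma_N}\rangle-\langle x_k;\mu_{\sigma_1}-\nu,\dots,\mu_{\sigma_N}-\nu\rangle,$$
and the second term is zero.

Together they give
$$u_{\sigma_1}-\sum_ku_{\sigma_k}X_k(p_\sigma)=\sum_{k=2}^N\ \sum_{j<k}(u_{\sigma_j}-u_{\sigma_k})W_{jk}.\tag{3}$$
The left side has expectation $\mathbb E[u_{\sigma_1}]-V_u(x)$. It remains to show that each inner sum has nonnegative expectation.

**Grouping the flows.** Fix $k\ge2$. For $B\subseteq[k-1]$, let $F_B(\sigma)=\langle x_k;\rho_1,\dots,\rho_N\rangle$, where
$$\rho_i=\begin{cases}\nu&i\in B\cup\{k\},\\ \lambda_{\sigma_i}&i\in[k-1]\setminus B,\\ \mu_{\sigma_i}&i>k.\end{cases}$$
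These are all probability measures, so $F_B\ge0$. Moreover, $F_B$ is unchanged by exchanging any two positions in $B\cup\{k\}$.

For $j<k$, replace the measure in slot $k$ of $W_{jk}$ by $\nu$, which has the same mass. Then apply (2) in each of the $k-2$ slots in $[k-1]\setminus\{j\}$. This gives
$$W_{jk}=2^{2-k}\sum_{B\subseteq[k-1],\ j\in B}(-1)^{|B\cap[j-1]|}F_B(\sigma).$$
Writing $B=\{j_1<\dots<j_r\}$, the inner sum in (3) becomes
$$2^{2-k}\sum_{\emptyset\ne B\subseteq[k-1]}F_B(\sigma)\sum_{t=1}^r(-1)^{t-1}\big(u_{\sigma_{j_t}}-u_{\sigma_k}\big).$$
Set $j_{r+1}=k$. Whether $r$ is even or odd, the alternating sum equals
$$\sum_{t=1}^{\lceil r/2\rceil}\big(u_{\sigma_{j_{2t-1}}}-u_{\sigma_{j_{2t}}}\big).$$
Each term compares an earlier position in $B\cup\{k\}$ with a later one. By Lemma 2, its product with $F_B$ has nonnegative expectation. This proves the inequality, and the claim for aligned instances follows from (1). ∎

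**Proof of Theorem 3.** Let $n$ be odd, $M=n+2$, and $N=M+1$. Set $p_1=p_2=0$ and $p_a=\Delta$ for $a\ge3$. Let $c=(1+\Delta)/2<1$.

We first take no penalty and values $(1,1,c,\dots,c,0)$. The ranking orders candidates $1,\dots,M$ uniformly at random and puts candidate $N$ last. This instance is aligned and inversion-monotone.

**The rule.** For $k\le M$, let $b_k$ be the number of busy positions in $[M]\setminus\{k\}$, and set
$$x_k(s)=\frac1M\left(1-\frac{(-1)^{b_k}}{\binom{M-1}{b_k}}\right)\ge0.$$
Let $x_N(s)=1$ if $s_1=\dots=s_M$, and $x_N(s)=0$ otherwise. No $x_k$ depends on $s_k$.

We check that the probabilities sum to 1. Suppose that $d$ of the first $M$ positions are busy. If $d\in\{0,M\}$, then $x_1=\dots=x_M=0$, because $M-1$ is even. Otherwise,
$$\sum_{k\le M}x_k(s)=1-\frac{(-1)^d}{M}\left(\frac{M-d}{\binom{M-1}{d}}-\frac{d}{\binom{M-1}{d-1}}\right)=1,$$
since both fractions in the parentheses equal $M/\binom Md$.

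**Its utility.** We use the beta integral
$$\frac1{M\binom{M-1}{b}}=\int_0^1t^b(1-t)^{M-1-b}\,dt$$
and the identity $p(1-t)-(1-p)t=p-t$. By independence of the statuses, candidate $a\le M$ is picked with probability
$$\frac1M-\int_0^1\prod_{a'\in[M]\setminus\{a\}}(p_{a'}-t)\,dt.$$
For $a\in\{1,2\}$ this equals $1/M+I_n$. Splitting the integral at $t=\Delta$ gives
$$I_n=\int_0^1t(\Delta-t)^n\,dt\ \ge\ \frac{\Delta^{n+2}}{(n+1)(n+2)}-(1-\Delta)^n.$$
Candidate $N$ is picked with probability $(1-\Delta)^n$. Following the ranking picks each of the first $M$ candidates with probability $1/M$. Therefore
$$U(x)-U(\text{follow the ranking})=2(1-c)I_n-c(1-\Delta)^n.$$
Since $\Delta>1-\Delta$, this is positive for all large odd $n$. Fix such an $n$.

**A Plackett–Luce version.** Keep the same $p_a$ and the same rule. Use noise $\beta$ and values $(1+\beta^2,1+\beta^2,1,\dots,1,0)$. Let $\gamma_1=\gamma_2=1$ and $\gamma_a=2$ for $a\ge3$. The effective values are $(1+\beta^2,1+\beta^2,c,\dots,c,0)$, so the instance is aligned.

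The Plackett–Luce weights are proportional to $(e^\beta,e^\beta,1,\dots,1,e^{-1/\beta})$. As $\beta\to0$, both the ranking distribution and the effective values converge to those of the first instance. By (1), the strict inequality persists for small $\beta$. ∎

### B.3 The factor of two

**Proof of Theorem 4.** The vector $u$ is a nonnegative combination of indicators of the sets $H=[m]$. So it suffices to show that $x$ picks a member of $H$ with probability at most $(1+\Delta)P[\sigma_1\in H]$. This probability is
$$\sum_\sigma\ \sum_{k:\ \sigma_k\in H}P[\sigma]\,X_k(p_\sigma).\tag{4}$$

Consider a term with $\sigma_1\notin H$, and let $\tau$ be $\sigma$ with positions 1 and $k$ exchanged. Then $\tau_1\in H$, $\tau_k\notin H$, and $P[\sigma]\le P[\tau]$. The map $(\sigma,k)\mapsto(\tau,k)$ is injective.

Outside coordinate $k$, which $X_k$ ignores, $p_\sigma$ is obtained from $p_\tau$ by raising the first coordinate by $p_{\tau_k}-p_{\tau_1}\in[0,\Delta]$. Let $p_\tau^+$ be $p_\tau$ with its first coordinate set to 1. Since $X_k$ is nonnegative and affine in that coordinate, its slope there is at most $X_k(p_\tau^+)$. Hence
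$$X_k(p_\sigma)\le X_k(p_\tau)+\Delta X_k(p_\tau^+).$$

The other terms of (4) are indexed by the pairs $(\tau,k)$ with $\tau_1\in H$ and $\tau_k\in H$. So (4) is at most
$$\sum_{\tau:\ \tau_1\in H}P[\tau]\left(\sum_kX_k(p_\tau)+\Delta\sum_kX_k(p_\tau^+)\right)\le(1+\Delta)P[\sigma_1\in H].\qquad∎$$

**Proof of Theorem 5.**

**The instance.** Let $w=e^{1/\beta}>1$. There are $m$ *high* candidates, with value 1 and probability $\varepsilon=m^{-3}$ of being free. There are $n=\lceil wm\rceil$ *low* candidates, with value 0, who are always free. The common penalty is $\gamma=1/\varepsilon$. The instance is aligned, and the top-ranked candidate is busy with probability at most $wm/(wm+n)\le1/2$.

Let $s^*=s^*(\sigma)$ be the status vector in which exactly the high candidates are busy. For any rule $y$, define
$$b(y)=\mathbb E\sum_{k:\ s^*_k=0}y_k(s^*),\qquad f(y)=\mathbb E\sum_{k:\ s^*_k=0}y_k(1,s^*_{-k}).$$
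Given $\sigma$, a high position $k$ contributes
$$(1-\varepsilon)\,\mathbb E[y_k(0,s_{-k})\mid\sigma]+\gamma\varepsilon\,\mathbb E[y_k(1,s_{-k})\mid\sigma]$$
to $\gamma U(y)$. Also, $s_{-k}\ne s^*_{-k}$ with probability at most $m\varepsilon$. Summing over the $m$ high positions gives
$$\big|\gamma U(y)-b(y)-\gamma\varepsilon f(y)\big|\le3m^2\varepsilon=3/m.\tag{5}$$
This estimate holds for every rule, every ranking distribution, and every $\gamma\in[1,1/\varepsilon]$.

We need three facts about the Plackett–Luce ranking as $m\to\infty$.

(i) *For fixed $\ell$, the first $\ell$ entries of $s^*$ converge in distribution to independent fair bits.* After a bounded number of draws, the ratio of the remaining high weight to the remaining low weight tends to 1.

(ii) *For large $m$, if at most one candidate of one kind has been drawn, then the next draw is of the other kind with probability at most $2/3$.* This probability is at most $wm/(wm+n-1)$ or $n/(n+w(m-1))$, and both tend to $1/2$.

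(iii) *The last candidate is low with probability tending to 1.* Generate the ranking by sorting independent exponential arrival times, with rate $w$ for high candidates and rate 1 for low candidates. Fix $\xi\in(1/w,1)$. Some high candidate arrives after time $\xi\ln m$ with probability at most $m^{1-\xi w}\to0$. All low candidates arrive before that time with probability $(1-m^{-\xi})^n\to0$.

**The impartial rule.** Fix $M$ and take $m\ge M$. Let
$$c(s)=m-\big|\{i:\ M<i<N,\ s_i=0\}\big|.$$
Call a position $k\le M$ *eligible* if exactly $c(s)-1$ positions in $[M]\setminus\{k\}$ are busy. Give each eligible position probability
$$\frac1{\max\{c(s),\ M-c(s)+1\}},$$
and give all remaining probability to position $N$.

To check feasibility, let $d$ be the number of busy positions in $[M]$. If $d=c(s)$, the eligible positions are the $c(s)$ busy ones. If $d=c(s)-1$, they are the $M-c(s)+1$ free ones. Otherwise no position is eligible. In every case the eligible positions receive total probability at most 1.

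For $k\le M$, neither $c(s)$ nor the eligibility of $k$ depends on $s_k$. Positions strictly between $M$ and $N$ are never picked, and nothing depends on $s_N$. So this rule $x$ is impartial, and in particular $b(x)=f(x)$.

When the last candidate is low, we have $d=c(s^*)$ at $s^*$. By (i) and (iii),
$$b(x)\longrightarrow\theta_M:=\mathbb E\left[\frac{D}{\max\{D,\ M-D+1\}}\right],\qquad D\sim\mathrm{Bin}(M,1/2).\tag{6}$$
The law of large numbers gives $\theta_M\to1$ as $M\to\infty$. By (5), $\gamma U(x)\to2\theta_M$ as $m\to\infty$. Moreover, $x$ picks a busy candidate with probability at least $b(x)-m\varepsilon$.

**Depth-$K$ rules.** Let $\mathcal T$ be the set of prefixes that a depth-$K$ rule can read. No member of $\mathcal T$ is a proper prefix of another, so $\sum_{t\in\mathcal T}2^{-|t|}\le1$. Let $\pi(t)$ be the probability that $s^*$ begins with $t$, and let $t^{(k)}$ be $t$ with its $k$th entry set to 0. For a depth-$K$ rule $x'$,
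$$b(x')+f(x')=\sum_{t\in\mathcal T}\ \sum_{k\le|t|}x'_k(t)\,\pi(t^{(k)})\le\sum_{t\in\mathcal T}\max_{k\le|t|}\pi(t^{(k)}).\tag{7}$$
Here the terms with $t_k=0$ make up $b(x')$, and those with $t_k=1$ make up $f(x')$.

By (i), for each fixed $t$ the maximum in (7) tends to $2^{-|t|}$. To control long prefixes, note that a member of $\mathcal T$ of length $\ell\ge K+2$ is constant on its first $\ell-K-1$ entries. So there are at most $2^{K+2}$ members of that length. For each of them, $t^{(k)}$ is constant on those entries with at most one exception, and (ii) gives $\pi(t^{(k)})\le(2/3)^{\ell-K-2}$.

These bounds are summable in $\ell$, uniformly for large $m$. Hence the right side of (7) has limit superior at most 1. By (5), $\gamma U(x')\le1+o(1)$, uniformly over depth-$K$ rules.

Choosing $M$ with $\theta_M>1-\eta/2$, and then taking $m$ large, proves both claims. ∎

### B.4 Instances that are not aligned

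**Proof of Lemma 1.** Fix an integer $T\ge2$. The best $T^2$ candidates have distinct values in $[1,2]$ and are always busy. Divide them into $T$ consecutive groups of size $T$. Choose their penalties so that the first member of each group has effective value 1 and the others have effective value $1/T$.

After them come $2T$ *jurors*, with no penalty. The first $T$ have value $1/T$ and are always busy. The last $T$ have value 0 and are always free.

To draw the ranking, start from the correct order and choose $j\in[T]$ uniformly. Shuffle each group other than group $j$, and shuffle the middle $2j$ jurors, all uniformly and independently. For each $j$, inversions occur only within uniformly shuffled blocks, so the distribution is inversion-monotone. The same is then true of the mixture.

A shuffled group has average effective value at most $2/T$, and each group is left unshuffled with probability $1/T$. So every position has expected effective value at most $3/T$, which bounds the utility of every blind rule.

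Now consider the following rule. If the first free status among the last $2T$ positions is in place $T+1-i$ of that block, for some $i\in[T]$, pick the first position of group $i$. Otherwise pick position 1. This rule reads only positions that it never picks, so it is impartial.

With probability $1/2$, the first of the shuffled juror positions is free. In that case $i=j$, and the pick has effective value 1. The rule therefore beats every blind rule by a factor of at least $T/6$. ∎

## Appendix C. Proofs for Section 6

Write $U(x)=U_{\rm free}(x)+U_{\rm busy}(x)$, according to the status of the picked candidate.

**Proof of Theorem 6.** Fix $s$ and positions $j<k$ with $s_j=s_k$. The function $F(\sigma)=P[s\mid\sigma]$ is unchanged by exchanging these positions. By Lemma 2, position $j$ has at least as high a conditional expected value as position $k$. This is Lemma 5 of [4]. With a common penalty, it follows that every rule satisfies
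$$U_{\rm free}(x)\le U(N\text{-free}),\qquad U_{\rm busy}(x)\le U(N\text{-busy}).\tag{8}$$
Adding these inequalities proves the guarantee. Theorem 5 proves that it cannot be improved. ∎

**Proof of Theorem 7.**

**Upper bound.** Let $x$ be free-favoring, and define $y_k(s)=x_k(0,s_{-k})$. Then $y_k(s)\le x_k(s)$, so $y$ is a partial impartial rule.

The vector $u_a=v_a(1-p_a)/\gamma$ is nonnegative and nonincreasing. We have $U_{\rm busy}(x)=V_u(y)$ and $\mathbb E[u_{\sigma_1}]\le U(1\text{-free})$. By (8) and Theorem 4,
$$U(x)\le U(N\text{-free})+(1+\Delta)\,U(1\text{-free}).$$
If $\Delta\le1/2$, Theorem 2 replaces $1+\Delta$ by 1.

**The instance for tightness.** Use the candidates from the proof of Theorem 5, but choose $\gamma$ so that $\gamma\varepsilon=1/(2\sqrt m)$. With probability $\alpha=1/\sqrt m$ the ranking is correct, and otherwise it is the Plackett–Luce ranking used there. Define $b$ and $f$ with respect to this mixture. Estimate (5) still applies.

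**Window strategies.** Let $x'$ be the $k$-free strategy. At $s^*$, it picks a high candidate only if the first $k$ positions are high. Under Plackett–Luce this has probability at most $2^{-k}$, since $n\ge wm$. Thus $b(x')\le2^{-k}+\alpha$.

A high position $i$ contributes to $f(x')$ only if $i\le k$ and the first $i$ positions are high. Thus $f(x')\le1+\alpha\min\{k,m\}$. By (5),
$$\gamma U(x')\le2^{-k}+\frac{\min\{k,m\}}{2m}+o(1)\le\frac12+o(1),$$
uniformly in $k$. The last step holds because $2^{-k}+k/(2m)$ is convex on $[1,m]$ and equals $1/2+o(1)$ at both endpoints.

**A better free-favoring rule.** Call $s$ *special* if exactly one of the first $m$ positions is free and all of the positions $m+1,\dots,N-1$ are free. On a special vector, let $\hat x$ pick the free position in $[m]$. On every other vector, let $\hat x$ agree with the impartial rule $x$ from the proof of Theorem 5.

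To check that $\hat x$ is free-favoring, fix $k$ and $s_{-k}$.

- If neither $(0,s_{-k})$ nor $(1,s_{-k})$ is special, the two probabilities are equal.
- If $k=N$, they are also equal, since $\hat x$ ignores $s_N$.
- If $k<N$ and $(0,s_{-k})$ is special, then $\hat x_k(0,s_{-k})=0$.
- If $k\le m$ and $(1,s_{-k})$ is special, then $\hat x_k(1,s_{-k})=1$.
- If $m<k<N$, position $k$ is never picked.

When the last candidate is low, $s^*$ is not special. So (6) gives $b(\hat x)\ge\theta_M-o(1)$.

Under the correct ranking, making any one high position free produces a special vector, on which that position is picked. So $f(\hat x)\ge\alpha m=\sqrt m$. By (5),
$$\gamma U(\hat x)\ge\theta_M+\tfrac12-o(1).$$
The ratio to the best $k$-free strategy is therefore at least $2\theta_M+1-o(1)$. Taking $M$ large, and then $m$ large, brings it arbitrarily close to 3. ∎
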